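# The closedness condition and pairs of Karush-Kuhn-Tucker points for DC programs on L-embedded spaces and Banach lattices without $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinh, Nghia and Vallet characterized the closedness condition (CC) by an $\epsilon$-subdifferential formula required for all $\epsilon\ge0$. We study what follows from the single case $\epsilon=0$, the Karush-Kuhn-Tucker (KKT) rule. The constraint space is an arbitrary locally convex space. The decision space is a Banach space which embeds in an L-embedded space or in a Banach lattice without $c_0$, or which has the point of continuity property. Under these assumptions the KKT rule yields the conjugate formula, with an infimum in place of the minimum, on the norm interior of the domain of the conjugate. Moreover, averages of *two* KKT multipliers suffice. If this interior is nonempty, (CC) is equivalent to the KKT rule together with closedness along lines. Duality, a Farkas lemma and optimality conditions follow for DC programs with a bounded feasible set or a coercive objective. Among Banach lattices, the conjugate formula follows from the KKT rule exactly in those without $c_0$. We also construct a Banach space without $c_0$ in which it does not follow.

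**Keywords:** DC programs, closedness conditions, Toland-Fenchel-Lagrange duality, support functionals, L-embedded spaces, Banach lattices.

**AMS:** 90C25, 90C26, 90C46, 46B20.

## 1 Introduction

We are concerned with the DC program

$$(\mathrm P)\qquad \inf\ f(x)-g(x)\quad\text{subject to}\quad x\in C,\ h(x)\in -S.$$

Here $X$ is a real Banach space, $C\subset X$ is closed and convex, and $f,g:X\to\mathbb R\cup\{+\infty\}$ are proper lower semicontinuous (l.s.c.) convex functions. The space $Z$ is any real Hausdorff locally convex space, and $S\subset Z$ is a closed convex cone with dual cone $S^+$. The mapping $h:X\to Z$ is $S$-convex, and $\lambda h:=\lambda\circ h$ is l.s.c. for all $\lambda\in S^+$. Put

$$A:=C\cap h^{-1}(-S),\qquad F:=f+\delta_A,\qquad E:=\operatorname{epi}f^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda h)^*+\operatorname{epi}\delta_C^*.$$

We suppose that $\operatorname{dom}F=A\cap\operatorname{dom}f$ is nonempty, and $\inf(\mathrm P)$ is taken over this set. The closedness condition, which goes back to Burachik and Jeyakumar [7], reads

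$$\textbf{(CC)}\qquad E\text{ is weak}^*\text{-closed}.$$

The main theorem of Dinh, Nghia and Vallet [11], recalled below as Lemma 2.1, identifies (CC) with a multiplier formula for $F^*$, and also with a formula for $\partial_\epsilon F$ valid for every $\epsilon\ge0$. The case $\epsilon=0$ of the latter is a local condition:

$$\textbf{(KKT)}\qquad \partial F(x)=\bigcup_{\lambda\in S^+,\ \lambda h(x)=0}\big\{\partial f(x)+\partial(\lambda h)(x)+N(C,x)\big\}\quad\text{for all }x\in\operatorname{dom}F.$$

Later characterizations of stable duality use epigraph conditions [10, 14] or all positive values of $\epsilon$ [2]. Conditions of type (KKT) characterize *total* duality, that is, duality for those linear perturbations $F-x^*$ which have a minimizer [4]. For sums of sublinear functions they are equivalent to closedness [7].

The difficulty lies in the perturbations without a minimizer. Let

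$$\Omega:=\text{the norm interior of }\operatorname{dom}F^*,$$

so that $\Omega=X^*$ when $\operatorname{dom}F$ is bounded. If $X$ is reflexive, $F-x^*$ has a minimizer for each $x^*\in\Omega$. If $X$ has the Radon-Nikodým property, this is true for a residual set of $x^*\in\Omega$ [8]. Neither argument is available in $L_1[0,1]$, where the functionals attaining their supremum on the set of probability densities form a meagre set.

We call $X$ **admissible** if at least one of the following holds:

- **(A1)** $X$ is isomorphic to a closed subspace of an L-embedded Banach space;
- **(A2)** $X$ is isomorphic to a closed subspace of a Banach lattice containing no copy of $c_0$;
- **(A3)** $X$ has the point of continuity property.

Examples are $L_1(\mu)$, spaces of measures, $W^{1,1}$, $BV$, preduals of von Neumann algebras, and spaces with the Radon-Nikodým property.

For admissible $X$ and arbitrary $Z$, we prove that (KKT) alone gives $F^*$ on $\Omega$ as an infimum over averages of two KKT multipliers (Theorem 3.1). If $\Omega\ne\emptyset$, then (CC) is equivalent to (KKT) together with a one-dimensional closedness test (Theorem 3.2). The number of constraints is unrestricted.

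The main tool is a simultaneous Brøndsted-Rockafellar theorem for two functions (Proposition 3.1). Such a statement fails in $c_0$, by work of Edelstein and Thompson [12]. Under the Radon-Nikodým property it follows from [8] and Baire's theorem. Case (A3) is close to the theorem of Borwein, Jiménez-Sevilla and Moreno [3] that the convex point of continuity property excludes antiproximinal norms. The main contribution is therefore in cases (A1) and (A2), which to our knowledge are new.

Unlike [11], we need assumptions on $X$, and (KKT) alone does not give dual attainment. Section 6 shows that neither restriction can simply be removed. We identify the Banach lattices in which the results hold, but we do not identify all such Banach spaces.

Section 2 collects notation and known results. Section 3 contains the main theorems. Sections 4 and 5 treat duality, a Farkas lemma and optimality conditions for (P). Section 6 deals with infinite systems of constraints and gives the counterexamples.

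## 2 Preliminaries

Topological terms refer to the norm unless stated otherwise. For a proper convex function $G$, we have $p\in\partial_\epsilon G(x)$ if and only if $G(x)+G^*(p)-\langle p,x\rangle\le\epsilon$. We write $N_\epsilon(C,x):=\partial_\epsilon\delta_C(x)$. The conjugate $G^*$ is continuous on the interior of its domain. A set is **closed along lines** if its intersection with every line is closed.

For $\lambda\in S^+$ and $x^*,u,v\in X^*$, put

$$\Lambda(x^*;\lambda,u,v):=f^*(u)+(\lambda h)^*(v)+\delta_C^*(x^*-u-v),\qquad \varphi(x^*):=\inf_{\lambda,u,v}\Lambda(x^*;\lambda,u,v).$$

The function $\Lambda$ is jointly convex, since $(\lambda h)^*(v)$ is a supremum of linear functions of $(\lambda,v)$. The Fenchel-Young inequality gives

$$F^*(x^*)\le(f+\lambda h+\delta_C)^*(x^*)\le\Lambda(x^*;\lambda,u,v).\tag{1}$$

Moreover, $(x^*,r)\in E$ if and only if $\Lambda(x^*;\lambda,u,v)\le r$ for some $\lambda,u,v$. In particular $E\subset\operatorname{epi}F^*$.

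For $x\in\operatorname{dom}F$ and $\epsilon\ge0$, put

$$R_\epsilon(x):=\bigcup_{\lambda\in S^+}\ \bigcup_{\substack{\epsilon_1,\epsilon_2,\epsilon_3\ge0\\ \epsilon_1+\epsilon_2+\epsilon_3=\epsilon+\lambda h(x)}}\big\{\partial_{\epsilon_1}f(x)+\partial_{\epsilon_2}(\lambda h)(x)+N_{\epsilon_3}(C,x)\big\}.$$

Thus (KKT) says that $\partial F=R_0$ on $\operatorname{dom}F$. We have

$$x^*\in R_\epsilon(x)\iff\big(x^*,\langle x^*,x\rangle-f(x)+\epsilon\big)\in E.\tag{2}$$

Indeed, the Fenchel-Young gaps of $f,\lambda h,\delta_C$ at $x$, for the functionals $u,v,x^*-u-v$, are nonnegative with sum $\Lambda(x^*;\lambda,u,v)+f(x)+\lambda h(x)-\langle x^*,x\rangle$. Each side of (2) says that this sum is at most $\epsilon+\lambda h(x)$ for some $\lambda,u,v$. In particular $R_\epsilon(x)\subset\partial_\epsilon F(x)$.

**Lemma 2.1** [11, Theorem 3.1] *The following are equivalent: (CC); $F^*=\varphi$ on $X^*$ and the infimum defining $\varphi$ is attained; $\partial_\epsilon F(x)=R_\epsilon(x)$ for all $x\in\operatorname{dom}F$ and all $\epsilon\ge0$.*

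**Lemma 2.2** [5] *Let $G$ be proper, l.s.c. and convex on $X$. If $p\in\partial_\epsilon G(x)$, there are $x'$ and $p'\in\partial G(x')$ with $\|x'-x\|\le\sqrt\epsilon$ and $\|p'-p\|\le\sqrt\epsilon$. Hence the range of $\partial G$ is dense in $\operatorname{dom}G^*$.*

**Lemma 2.3** [13] *Let $\chi$ be a bounded continuous function on a complete metric space $(M,\varrho)$, and let $m_1\in M$. There is $m\in M$ such that $\varrho(m,m_1)\le\chi(m)-\chi(m_1)$ and $\chi(m')\le\chi(m)+\varrho(m,m')$ for all $m'\in M$.*

**Lemma 2.4** [18] *Every bounded sequence in $L_1(\mu)$, where $\mu$ is a probability measure, has a subsequence whose Cesàro means converge almost everywhere to an integrable function.*

A Banach space $Y$ is **L-embedded** if $Y^{**}=Y\oplus Y_s$ with $\|y+s\|=\|y\|+\|s\|$ for $y\in Y$, $s\in Y_s$ (see [16, Chapter IV]). It has the **point of continuity property** if, on every nonempty closed bounded subset, the identity is weak-to-norm continuous at some point.

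We also use the following facts from [19, Sections 1.a–1.c]. A Banach lattice without a copy of $c_0$ is order continuous. In an order continuous Banach lattice, the band generated by a nonzero positive element is a projection band. This band can be represented as an order ideal of some $L_1(\mu)$, with $\mu$ a probability measure and with continuous inclusion.

## 3 Characterizations of the closedness condition (CC) by exact subgradients

### 3.1 Common subgradients of two convex functions

Our results are invariant under renorming. In cases (A1) and (A2) we therefore regard $X$ as a subspace of the larger space $Y$, with the induced norm. For a sequence $(a_n)$ we write

$$D_N:=\operatorname{co}\{a_n:n\ge N\}.$$

In case (A2), the next lemma uses convergence in measure as a substitute for compactness, an idea due to Bukhvalov and Lozanovskii [6].

**Lemma 3.1** *Assume (A2) or (A3). There is a family of even subadditive functions $q$ on $X$, with $0\le q\le\|\cdot\|$, such that the topology $\tau$ of the pseudometrics $q(x-y)$ has the following properties.*

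*(a) Every nonempty bounded set has nonempty relatively $\tau$-open subsets of arbitrarily small norm diameter.*

*(b) For every bounded sequence $(a_n)$, there is a net $(c_\alpha)$ which is eventually in each $D_N$ and satisfies $q(c_\alpha-c_\beta)\to0$ for each $q$.*

**Proof.** Under (A3), take $q=|x^*|$ with $\|x^*\|\le1$. For (a), use a point of continuity of the closure of the set. For (b), take a subnet of $(a_n)$ which converges weak$^*$ in $X^{**}$.

Under (A2), take $q_u(x):=\|\,|x|\wedge u\|$ with $u\in Y_+$.

Suppose that (a) fails for a bounded set $B$. Then there is $r>0$ such that every $\tau$-neighbourhood of every $d\in B$ contains a point of $B$ at distance greater than $r$ from $d$. We can thus choose $d_0,d_1,\ldots\in B$ such that $y_n:=d_n-d_{n-1}$ satisfies

$$\|y_n\|>r,\qquad \|\,|y_n|\wedge|y_j|\,\|\le4^{-n}\quad(j<n).$$

Put $z_n:=\big(|y_n|-\sum_{j\ne n}|y_n|\wedge|y_j|\big)^+$. Then $\|z_n\|\ge r-n4^{-n}$. For positive elements we have $a\wedge\sum b_j\le\sum a\wedge b_j$, and hence

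$$z_n\le\Big(|y_n|-\sum_{j\le N,\,j\ne n}|y_j|\Big)^+\le|d_N-d_0|\qquad(n\le N).$$

The first inequality shows that the $z_n$ are pairwise disjoint. It follows that $\sum_{n\le N}z_n\le|d_N-d_0|$, so these sums are bounded. A tail of $(z_n)$ is therefore equivalent to the unit vector basis of $c_0$, a contradiction.

For (b), we may assume that some $a_n\ne0$. Represent the band generated by $\sum2^{-n}|a_n|$ in $L_1(\mu)$. By Lemma 2.4, there is a subsequence $(a_{k_j})$ such that $c_n:=\frac1n\sum_{n<j\le2n}a_{k_j}\in D_n$ converges almost everywhere. In computing $q_u(c_m-c_n)$, we may replace $u$ by its projection onto the band. The functions $\sup_{m,n\ge N}|c_m-c_n|\wedge u$ then belong to the band and decrease to $0$. Order continuity gives $q_u(c_m-c_n)\to0$. □

**Proposition 3.1** *Let $X$ be admissible and let $F_1,F_2$ be proper l.s.c. convex functions on $X$. Suppose that $p_0$ is interior to both $\operatorname{dom}F_1^*$ and $\operatorname{dom}F_2^*$. For every $\rho>0$, there are $a,b\in X$ and $p\in\partial F_1(a)\cap\partial F_2(b)$ with $\|p-p_0\|<\rho$.*

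**Proof.** Decrease $\rho$ so that $F_1^*$ and $F_2^*$ are bounded on the closed ball of centre $p_0$ and radius $2\rho$. Let $\Phi$ be the l.s.c. hull of the infimal convolution $d\mapsto\inf_a\{F_1(a)+F_2(d-a)\}$. It is proper and convex, and $\Phi^*=F_1^*+F_2^*$. Put

$$\Gamma:=\{(d,p):p\in\partial\Phi(d),\ \|p-p_0\|<\rho\},$$

and define $\Gamma'$ in the same way with $\|p-p_0\|\le\rho$. The set $\Gamma$ is nonempty by Lemma 2.2. The set $\Gamma'$ is closed. It is also bounded, because $\langle p',d\rangle\le\Phi^*(p+p')-\Phi^*(p)$ for $(d,p)\in\Gamma'$ and $\|p'\|\le\rho$.

*Step 1. For each $(d,p)\in\Gamma$ there is a bounded sequence $(a_n)$ such that*

$$\lim_{N\to\infty}\ \sup_{a,a'\in D_N}\operatorname{dist}\big((d+a-a',p),\Gamma\big)=0,\tag{3}$$

$$a\in\bigcap_N\overline{D_N}\ \Longrightarrow\ p\in\partial F_1(a)\cap\partial F_2(d-a).\tag{4}$$

The functions $\gamma_i:=F_i+F_i^*(p)-p$ are nonnegative, l.s.c. and convex. Choose $a_n\in\operatorname{dom}F_1$ and $b_n\in\operatorname{dom}F_2$ with $a_n+b_n\to d$ and $F_1(a_n)+F_2(b_n)\to\Phi(d)$. Since $p\in\partial\Phi(d)$,

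$$\epsilon_N:=\sup_{n\ge N}\big\{\gamma_1(a_n)+\gamma_2(b_n)+\|a_n+b_n-d\|\big\}\to0.$$

As $F_1^*$ is bounded on the ball of centre $p$ and radius $\rho$, the function $\gamma_1-\rho\|\cdot\|$ is bounded below. Hence $(a_n)$ is bounded.

Let $a,a'\in D_N$. Let $b'$ be the convex combination of the $b_n$ with the weights used for $a'$. Then

$$\gamma_1(a)\le\epsilon_N,\qquad\gamma_2(b')\le\epsilon_N,\qquad\|a'+b'-d\|\le\epsilon_N.$$

Consequently $p\in\partial_{2\epsilon_N}\Phi(a+b')$, and $a+b'$ is within $\epsilon_N$ of $d+a-a'$. Since $\|p-p_0\|<\rho$, Lemma 2.2 gives (3). If $a\in\bigcap_N\overline{D_N}$, the same three estimates and lower semicontinuity give $\gamma_1(a)=\gamma_2(d-a)=0$. This is (4).

It remains to choose $(d,p)\in\Gamma$ so that (3) forces $\bigcap_N\overline{D_N}\ne\emptyset$.

*Step 2. Case (A1).* Let $M$ bound $\|d\|$ on $\Gamma'$ and take $\kappa>2M/\rho$. Apply Lemma 2.3 on $\Gamma'$ to $\chi(d,p):=\|d\|$, with the metric $\frac12\|d-d'\|+\kappa\|p-p'\|$. Start from a point $(d_1,p_1)$ with $\|p_1-p_0\|<\rho/2$. The resulting point $(d,p)$ satisfies $\kappa\|p-p_1\|\le M$, so it lies in $\Gamma$. It also satisfies

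$$\|d'\|\le\|d\|+\tfrac12\|d'-d\|+\kappa\|p'-p\|\qquad\text{for all }(d',p')\in\Gamma.$$

Take the sequence of Step 1. By (3),

$$\limsup_{N\to\infty}\ \sup_{a,a'\in D_N}\Big\{\|d+a-a'\|-\|d\|-\tfrac12\|a-a'\|\Big\}\le0.\tag{5}$$

Let $z=y+s$, with $y\in Y$ and $s\in Y_s$, be a weak$^*$ cluster point of $(a_n)$ in $Y^{**}$. Put $r:=\|s\|$. Fix $N$ and $\eta>0$. We claim that for every $y'\in Y$ there is $a\in D_N$ with

$$\|a-y\|<r+\eta,\qquad\|a-y'\|>\|y-y'\|+r-\eta.\tag{6}$$

Indeed, $\|z-y'\|=\|y-y'\|+r$. Choose $y^*$ in the unit ball of $Y^*$ with $\langle z-y',y^*\rangle>\|z-y'\|-\eta$. The convex set $\{a\in D_N:\langle y^*,a-y'\rangle>\|z-y'\|-\eta\}$ has $z$ in its weak$^*$ closure. By the separation theorem, its distance from $y$ is at most $\|z-y\|=r$. This proves the claim.

Apply (6) first with $y'=y+d$, obtaining $a'$, and then with $y'=a'-d$, obtaining $a$. We get $\|a-a'\|<2r+2\eta$ and

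$$\|d+a-a'\|>\|y+d-a'\|+r-\eta>\|d\|+2r-2\eta.$$

Thus the supremum in (5) exceeds $r-3\eta$. As $N$ and $\eta$ are arbitrary, $r=0$. So $z=y$ lies in the weak closure of every $D_N$, which is $\overline{D_N}\subset X$.

*Step 3. Cases (A2) and (A3).* Give $X\times X^*$ the product $\tau'$ of $\tau$ and the norm topology. This topology is defined by pseudometrics and is weaker than the norm topology.

Every nonempty subset of $\Gamma$ has nonempty relatively $\tau'$-open subsets of arbitrarily small norm diameter. To see this, first restrict the second coordinate to a small open ball, and then apply Lemma 3.1(a) to the first coordinates. Starting from $O_0:=X\times\{p:\|p-p_0\|<\rho\}$, we can therefore choose $\tau'$-open sets $O_n$, $n\ge1$, such that

$$\operatorname{cl}_{\tau'}O_n\subset O_{n-1},\qquad O_n\cap\Gamma\ne\emptyset,\qquad\operatorname{diam}(O_n\cap\Gamma)\le1/n.$$

Since $\Gamma'$ is complete, there is a point $(d,p)\in\Gamma\cap\bigcap_nO_n$. Any net in $\Gamma$ which $\tau'$-converges to this point converges to it in norm.

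Take the sequence of Step 1 and the net of Lemma 3.1(b). By (3), there are points of $\Gamma$ whose norm distance from $(d+c_\alpha-c_\beta,p)$ tends to $0$. They $\tau'$-converge to $(d,p)$, so they converge in norm. Hence $\|c_\alpha-c_\beta\|\to0$, and the limit of $(c_\alpha)$ belongs to every $\overline{D_N}$.

In each case, (4) completes the proof. □

**Corollary 3.1** *Let $X$ be admissible, let $G$ be proper, l.s.c. and convex, and let $x^*$ be interior to $\operatorname{dom}G^*$. There are arbitrarily small $p\in X^*$ such that both $x^*+p$ and $x^*-p$ lie in the range of $\partial G$.*

**Proof.** Apply Proposition 3.1 to $F_1:=G-x^*$, $F_2(x):=F_1(-x)$ and $p_0:=0$. □

For example, under every equivalent norm on $L_1[0,1]$, every functional is the midpoint of two norm-attaining functionals.

### 3.2 The main theorems

**Theorem 3.1** *Suppose that $X$ is admissible and that (KKT) holds.*

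*(i) For every $x^*\in\Omega$,*

$$F^*(x^*)=\varphi(x^*)=\inf\Big\{\frac12\sum_{i=1}^2\big[\langle x_i^*,x_i\rangle-f(x_i)\big]\ :\ x_i\in\operatorname{dom}F,\ x_i^*\in R_0(x_i),\ \frac{x_1^*+x_2^*}2=x^*\Big\}.\tag{7}$$

*The infimum defining $\varphi(x^*)$ may be restricted to averages of two triples $(\lambda_i,u_i,v_i)$ which realize such relations $x_i^*\in R_0(x_i)$.*

*(ii) For all $x\in\operatorname{dom}F$ and $\epsilon\ge0$,*

$$\operatorname{int}\partial_\epsilon F(x)\subset R_\epsilon(x)\subset\partial_\epsilon F(x).$$

**Proof.** (i) Let $(x_i,x_i^*)$, $i=1,2$, be as in (7). Choose $\lambda_i\in S^+$, $u_i\in\partial f(x_i)$ and $v_i\in\partial(\lambda_ih)(x_i)$ with $\lambda_ih(x_i)=0$ and $x_i^*-u_i-v_i\in N(C,x_i)$. The three Fenchel-Young equalities give

$$\Lambda(x_i^*;\lambda_i,u_i,v_i)=\langle x_i^*,x_i\rangle-f(x_i)=F^*(x_i^*).$$

Let $(\lambda,u,v)$ be the average of the two triples. By (1) and the convexity of $\Lambda$,

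$$F^*(x^*)\le\varphi(x^*)\le\Lambda(x^*;\lambda,u,v)\le\tfrac12\big[F^*(x_1^*)+F^*(x_2^*)\big].$$

By Corollary 3.1 and (KKT), such pairs exist with $x_1^*=x^*+p$, $x_2^*=x^*-p$ and $\|p\|$ arbitrarily small. Since $F^*$ is continuous at $x^*$, (i) follows.

(ii) The second inclusion always holds, and the case $\epsilon=0$ is (KKT). Let $\epsilon>0$ and $x^*\in\operatorname{int}\partial_\epsilon F(x)$. Then $x^*\in\Omega$. The convex function $\gamma(y^*):=F^*(y^*)+f(x)-\langle y^*,x\rangle$ has infimum $0$ and is at most $\epsilon$ near $x^*$. So $x^*$ is a proper convex combination of a point where $\gamma<\epsilon$ and a point where $\gamma\le\epsilon$. Hence $\gamma(x^*)<\epsilon$. By (i), $\varphi(x^*)<\langle x^*,x\rangle-f(x)+\epsilon$, and (2) gives $x^*\in R_\epsilon(x)$. □

The last expression in (7) contains only exact subgradients at two feasible points. It thus adds to Lemma 2.1 even when (CC) holds.

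**Theorem 3.2** *Suppose that $X$ is admissible and $\Omega\ne\emptyset$. The following statements are equivalent:*

*(i) Condition (CC) holds.*

*(ii) $\partial_\epsilon F(x)=R_\epsilon(x)$ for all $x\in\operatorname{dom}F$ and all $\epsilon\ge0$.*

*(iii) (KKT) holds and $E$ is closed along lines.*

*If $\operatorname{dom}F^*$ is open, in particular if $A\cap\operatorname{dom}f$ is bounded, they are also equivalent to:*

*(iv) (KKT) holds and the infimum defining $\varphi(x^*)$ is attained whenever it is finite.*

**Proof.** By Lemma 2.1, (i) and (ii) are equivalent, and they imply (iii) and (iv).

[(iii) ⟹ (i)] Let $(x^*,r)\in\operatorname{epi}F^*$. Fix $x_0^*\in\Omega$ and $r_0>F^*(x_0^*)$. For $0<t\le1$, put $(x_t^*,r_t):=(1-t)(x^*,r)+t(x_0^*,r_0)$. Then $x_t^*\in\Omega$, and Theorem 3.1 gives $\varphi(x_t^*)=F^*(x_t^*)<r_t$. So $(x_t^*,r_t)\in E$. Letting $t\downarrow0$, we get $(x^*,r)\in E$. Hence $E=\operatorname{epi}F^*$, which is weak$^*$-closed.

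[(iv) ⟹ (i)] Here $\operatorname{dom}F^*=\Omega$, so $\varphi=F^*$ everywhere, by Theorem 3.1 and (1). Attainment gives $E=\operatorname{epi}\varphi=\operatorname{epi}F^*$. □

## 4 Toland-Fenchel-Lagrange duality for DC programs

In this section and the next, (CC) is replaced by the assumption

$$\textbf{(H)}\qquad X\text{ is admissible, (KKT) holds, and }\operatorname{dom}g^*\subset\Omega.$$

The inclusion holds if $A\cap\operatorname{dom}f$ is bounded. It also holds if the objective is coercive, in the sense that $f\ge g+\kappa\|\cdot\|-\beta$ on $A$ for some $\kappa>0$ and $\beta\in\mathbb R$. Indeed, in that case $F-x^*\ge\kappa\|\cdot\|-\beta-g^*(x^*)$ for each $x^*\in\operatorname{dom}g^*$.

**Theorem 4.1** (Toland-Fenchel-Lagrange duality) *Under (H),*

$$\begin{aligned}\inf(\mathrm P)&=\inf_{x^*\in\operatorname{dom}g^*}\ \sup_{\lambda\in S^+}\big\{g^*(x^*)-(f+\lambda h+\delta_C)^*(x^*)\big\}\\&=\inf_{x^*\in\operatorname{dom}g^*}\ \sup_{\lambda\in S^+,\ u,v\in X^*}\big\{g^*(x^*)-\Lambda(x^*;\lambda,u,v)\big\}.\end{aligned}$$

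*Both suprema may be restricted to the averages described in Theorem 3.1(i).*

**Proof.** Writing $g=g^{**}$ and exchanging two infima gives Toland's formula [21]:

$$\inf(\mathrm P)=\inf_{x^*\in\operatorname{dom}g^*}\{g^*(x^*)-F^*(x^*)\}.\tag{8}$$

Now apply Theorem 3.1(i) and (1) at each $x^*\in\operatorname{dom}g^*$. □

## 5 A Farkas lemma and optimality conditions

**Theorem 5.1** (Farkas lemma) *Assume (H) and let $\alpha\in\mathbb R$. The following statements are equivalent:*

*(i) $f-g\ge\alpha$ on $A\cap\operatorname{dom}f$.*

*(ii) For all $x^*\in\operatorname{dom}g^*$ and $\alpha'<\alpha$, there are $\lambda\in S^+$ and $u,v\in X^*$ with $g^*(x^*)-\Lambda(x^*;\lambda,u,v)\ge\alpha'$.*

*If every minimizing sequence of (P) has a weak cluster point, one may take $\alpha'=\alpha$ in (ii).*

**Proof.** The equivalence follows from Theorem 4.1. For the last assertion, assume (i) and fix $x^*\in\operatorname{dom}g^*$. If $g^*(x^*)-F^*(x^*)>\alpha$, Theorem 3.1 supplies the multipliers.

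Otherwise (8) gives $g^*(x^*)-F^*(x^*)=\alpha$. Let $(x_n)$ be a minimizing sequence for $F-x^*$. Then

$$\alpha\le f(x_n)-g(x_n)\le f(x_n)-\langle x^*,x_n\rangle+g^*(x^*)\to\alpha.$$

So $(x_n)$ is minimizing for (P), and it has a weak cluster point $x$. This point minimizes the weakly l.s.c. function $F-x^*$. Hence $x^*\in\partial F(x)=R_0(x)$, and (2) gives $(x^*,g^*(x^*)-\alpha)\in E$. □

**Corollary 5.1** *Assume (H). A point $\bar x\in A\cap\operatorname{dom}f\cap\operatorname{dom}g$ is a global solution of (P) if and only if*

$$\partial_\epsilon g(\bar x)\subset R_{\epsilon'}(\bar x)\qquad\text{whenever }0\le\epsilon<\epsilon'.$$

*If every minimizing sequence of (P) has a weak cluster point, one may take $\epsilon'=\epsilon$.*

**Proof.** Put $\alpha:=f(\bar x)-g(\bar x)$. For $x^*\in\operatorname{dom}g^*$, the least $\epsilon$ with $x^*\in\partial_\epsilon g(\bar x)$ is $\epsilon_0:=g^*(x^*)+g(\bar x)-\langle x^*,\bar x\rangle$. By (2), the multipliers in Theorem 5.1(ii) exist if and only if $x^*\in R_{\epsilon_0+\alpha-\alpha'}(\bar x)$. Since $R_\epsilon(\bar x)$ increases with $\epsilon$, the result follows. □

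## 6 An application: programs with infinitely many constraints

Let $T$ be any index set, and let $h_t:X\to\mathbb R$, $t\in T$, be continuous and convex. The system $h_t(x)\le0$, $t\in T$, corresponds to $Z=\mathbb R^T$ with the product topology and $S=\mathbb R_+^T$. The multipliers are the finitely supported nonnegative families.

**Corollary 6.1** *If $X$ is admissible, (KKT) holds and $0\in\Omega$, then*

$$\inf_Af=\sup_{J\subset T\text{ finite}}\ \inf\{f(x):x\in C,\ h_t(x)\le0\ \text{for }t\in J\}.$$

**Proof.** If $J$ is the support of $\lambda\in S^+$, the inner infimum lies between $\inf_C(f+\lambda h)$ and $\inf_Af$. Apply Theorem 4.1 with $g=0$. □

### 6.1 Sharpness

Let $W\subset X$ be nonempty, closed, bounded and convex, with support function $\sigma_W$. Let $\Sigma(W)$ be the cone of functionals, including $0$, which attain their supremum on $W$. Given $T$ with $\Sigma(W)\subset T\subset X^*$, consider the data

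$$f=0,\qquad C=X,\qquad h_t(x)=\langle t,x\rangle-\sigma_W(t)\quad(t\in T).\tag{9}$$

By Lemma 2.2, $T$ is dense in $X^*$. So $A=W$, $F^*=\sigma_W$ and $\Omega=X^*$. Each element of $N(W,x)$ is the gradient of a constraint active at $x$, so (KKT) holds. Finally,

$$\varphi(x^*)=\inf\Big\{\sum\lambda_t\sigma_W(t):\lambda\in S^+,\ \sum\lambda_t\,t=x^*\Big\}.\tag{10}$$

**Example 6.1.** Let $X$ be nonreflexive, let $W$ be its unit ball, and let $T=\Sigma(W)$. By James' theorem [17], there is $x^*\notin\Sigma(W)$. It belongs to no set $R_0(x)$. Hence the two points in (7) cannot be reduced to one.

Suppose in addition that the dual norm is strictly convex, which can be arranged whenever $X$ is separable. If $x^*=\sum\lambda_t\,t$ and $\|x^*\|=\sum\lambda_t\|t\|$, then every nonzero summand is a positive multiple of $x^*$, which is impossible. Thus (KKT) does not give attainment in Theorem 3.1, and the second requirements in Theorem 3.2(iii) and (iv) cannot be omitted.

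**Theorem 6.1** *For a Banach lattice $X$, the following statements are equivalent:*

*(i) $X$ contains no copy of $c_0$.*

*(ii) For all data on $X$, (KKT) implies $\varphi=F^*$ on $\Omega$.*

*(iii) For all data on $X$ with $\Omega\ne\emptyset$, (KKT) and the closedness of $E$ along lines imply (CC).*

*In any Banach space, each of (ii) and (iii) implies (i).*

**Proof.** Theorems 3.1 and 3.2 show that (i) implies (ii) and (iii).

Conversely, let $J:c_0\to X$ be an isomorphic embedding, and let $W$ be the image of the unit ball. Then $T:=\Sigma(W)$ consists of those $x^*$ for which $J^*x^*\in\ell_1$ has finite support. It is a proper dense subspace of $X^*$. For the data (9), sublinearity of $\sigma_W$ gives $E=\operatorname{epi}\sigma_W\cap(T\times\mathbb R)$. This set is closed along lines but is not closed, and $\varphi=+\infty$ outside $T$. □

### 6.2 A counterexample in a space without $c_0$

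Fonf [15] proved that in a Banach space without $c_0$, the norm-attaining functionals of norm one cannot be covered by an increasing sequence of non-norming sets. One might therefore expect Theorem 6.1 to hold for all Banach spaces. It does not.

**Theorem 6.2** *There are a separable Banach space $X$ without a copy of $c_0$, a nonempty closed bounded convex set $W\subset X$, and $x^*\in X^*$ which is not a finite sum of elements of $\Sigma(W)$. Consequently, the data (9) with $T=\Sigma(W)$ satisfy (KKT), while $F^*(x^*)<\varphi(x^*)=+\infty$.*

The norm in the proof comes from the interpolation method of Davis, Figiel, Johnson and Pełczyński [9]. The use of that method to exclude subspaces follows Neidinger [20].

**Proof.** Fix $k\ge1$ in Steps 1–3.

*Step 1. Construction.* We define *nodes* and *labels* by simultaneous induction. Nodes are finite sequences of labels, and the empty sequence is a node. Let $m\ge1$, and let $t_1,\dots,t_k$ be nodes containing no label of class $m$. Then $e=(m,t_1,\dots,t_k)$ is a label *of class* $m$, and each sequence $t_i{}^\frown e$ is a node.

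There are countably many nodes and labels. The labels within a node have distinct classes, and each label is the last entry of at most $k$ nodes.

Let $\mathcal E_m$ be the set of labels of class $m$. Let $Y$ be the $c_0$-sum of the spaces $\ell_1(\mathcal E_m)$, with coordinate projections $P_m$ and unit vectors $\mathbf 1_e$. For a node $t$, put $v_t:=\sum_{e\in t}\mathbf 1_e$, so that $\|v_t\|_Y\le1$. Define

$$\|y\|_{(n)}:=\inf_\alpha\Big\{2^{-n}\sum_t|\alpha(t)|+2^n\Big\|y-\sum_t\alpha(t)v_t\Big\|_Y\Big\},\qquad\|y\|_{X_k}:=\sum_{n\ge1}\|y\|_{(n)},$$

where $\alpha$ runs over the finitely supported real families. Each $\|\cdot\|_{(n)}$ is a norm, and $2^{-n}\|y\|_Y\le\|y\|_{(n)}\le2^n\|y\|_Y$.

The space $X_k:=\{y\in Y:\|y\|_{X_k}<\infty\}$ is the diagonal of the $\ell_1$-sum of the spaces $(Y,\|\cdot\|_{(n)})$. It is therefore a separable Banach space. We have $\|\cdot\|_Y\le\|\cdot\|_{X_k}$ and $\|v_t\|_{X_k}\le1$.

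Let $W_k$ be the closed convex hull of the $v_t$ in $X_k$. Define a functional of norm at most $1$ by

$$x_k^*(y):=\sum_m2^{-m}\sum_{e\in\mathcal E_m}y(e).$$

*Step 2. The functional $x_k^*$ is not a sum of $k$ elements of $\Sigma(W_k)$.*

Suppose that $x_k^*=\sum_{i\le k}p_i$, where $p_i$ attains its maximum over $W_k$ at $w_i$. Choose $m$ with $\|P_mw_i\|_1<1/4$ for all $i$. Given $0<\eta<1/4$, choose convex combinations $w_i'=\sum_t\pi_i(t)v_t$ with $\|w_i'-w_i\|_{X_k}<\eta$.

The nodes containing a label of class $m$ have $\pi_i$-mass $\|P_mw_i'\|_1<1/2$. Let $\rho_i\le2\pi_i$ be $\pi_i$ conditioned on the remaining nodes, and put

$$y:=\frac12\sum_{t_1,\dots,t_k}\rho_1(t_1)\cdots\rho_k(t_k)\,\mathbf 1_{(m,t_1,\dots,t_k)}.$$

Adding $y$ to $w_i'$ moves the mass $\rho_i(t)/2\le\pi_i(t)$ from each node $t$ to extensions of $t$. Hence $w_i'+y\in W_k$, and so $p_i(y)\le p_i(w_i-w_i')\le\eta\|p_i\|$. Summing over $i$ gives

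$$2^{-m-1}=x_k^*(y)\le\eta\sum_i\|p_i\|.$$

Since $m$ does not depend on $\eta$, this is false for small $\eta$.

*Step 3. The space $X_k$ contains no copy of $c_0$.*

We begin with an observation on $\ell_1$-sums of Banach spaces. If each coordinate of $x_j$ tends to $0$, dominated convergence gives $\|x+x_j\|-\|x_j\|\to\|x\|$ for every $x$. If also $\inf_j\|x_j\|>0$, some subsequence has unbounded partial sums. Thus:

$(\ast)$ *In an $\ell_1$-sum, no sequence equivalent to the basis of $c_0$ tends to $0$ coordinatewise.*

Suppose that $(x_j)\subset X_k$ is equivalent to the basis of $c_0$. Scale it so that all finite sums $\sum\pm x_j$ lie in the unit ball. By $(\ast)$, there is $c>0$ with $\|x_j\|_Y>c$ for all $j$. Choose $m_j$ such that $\xi_j:=P_{m_j}x_j$ has norm greater than $c$.

The sequence $(x_j)$ is weakly null. By the Schur property of $\ell_1$, $\|P_mx_j\|_1\to0$ for each $m$, so $m_j\to\infty$. Fix $\epsilon$ with $0<\epsilon<c/(12k+12)$. Passing to a subsequence, we may assume that $\sum_{i\ne j}\|P_{m_j}x_i\|_1\le\epsilon$ for all $j$.

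By the definition of the norm, there is $M\ge1$ with the following property. Each point of the unit ball of $X_k$ is within $\epsilon$, in $Y$, of some $\sum\alpha(t)v_t$ with $\sum|\alpha(t)|\le M$.

Let $\mathcal T$ be the set of nodes. Identify each node with the indicator function of the set of its initial segments, and let $\mathcal B$ be the closure of the nodes in $\{0,1\}^{\mathcal T}$. This is a compact metrizable space. The sets $[t]:=\{\omega\in\mathcal B:\omega(t)=1\}$ are clopen, and they are disjoint for incomparable nodes. Regard a family $\alpha$ as a measure on $\mathcal B$. Then the $e$-coordinate of $\sum\alpha(t)v_t$ is $\sum_{t\to e}\alpha([t])$, where $t\to e$ means that $t$ ends with $e$.

Given a sequence of signs $(s_j)$, approximate $\sum_{j\le N}s_jx_j$ as above, and take a weak$^*$ limit point of the resulting measures as $N\to\infty$. By Fatou's lemma, we obtain a measure $\alpha$ of variation at most $M$ such that

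$$\sum_{e\in\mathcal E_{m_j}}\Big|s_j\xi_j(e)-\sum_{t\to e}\alpha([t])\Big|\le2\epsilon\qquad\text{for all }j.\tag{11}$$

Put $\delta:=\epsilon/M<1$ and $b^{\langle\theta\rangle}:=|b|^\theta\operatorname{sgn}b$. Choose $\theta\in[\frac12,1)$ so close to $1$ that

$$\Big|\Big(\sum_{i=0}^kb_i\Big)^{\langle\theta\rangle}-\sum_{i=0}^kb_i^{\langle\theta\rangle}\Big|\le\delta\sum_{i=0}^k|b_i|^\theta\qquad(b_i\in\mathbb R).\tag{12}$$

This is possible by homog�eneity, since $b^{\langle\theta\rangle}\to b$ uniformly on $[-k-1,k+1]$ as $\theta\to1$. Next choose an integer $L$ with $ML^{1-1/\theta}\le\epsilon$. For $a\in\mathbb R^L$ and $\sigma\in\{\pm1\}^L$, put

$$|a|:=\frac1L\sum_l|a(l)|,\qquad\Psi_\sigma(a):=\Big|\frac1L\sum_l\sigma(l)\,a(l)^{\langle\theta\rangle}\Big|^{1/\theta}.$$

The function $\Psi_\sigma$ is continuous and positively homogeneous. It satisfies $\Psi_\sigma(a)\le|a|$ by Jensen's inequality, and $\Psi_\sigma(b\sigma)=|b|$ for $b\in\mathbb R$.

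From (12) and Jensen's inequality we get $\Psi_\sigma(\sum a_i)^\theta\le\sum\Psi_\sigma(a_i)^\theta+\delta\sum|a_i|^\theta$. Since $1<1/\theta\le2$, it follows that

$$\Psi_\sigma\Big(\sum_{i=0}^ka_i\Big)\le(2k+2)\sum_{i=0}^k\big[\Psi_\sigma(a_i)+\delta|a_i|\big].\tag{13}$$

Orthogonality of the signs gives

$$2^{-L}\sum_\sigma\Psi_\sigma(a)\le\Big(L^{-2}\sum_l|a(l)|^{2\theta}\Big)^{1/(2\theta)}\le L^{1-1/\theta}|a|.\tag{14}$$

Choose a sequence $\sigma_j\in\{\pm1\}^L$ in which every sign vector occurs infinitely often. For each $l\le L$, let $\alpha_l$ satisfy (11) with $s_j=\sigma_j(l)$. Put $\boldsymbol\alpha:=(\alpha_1,\dots,\alpha_L)$ and $\mu:=\frac1L\sum_l|\alpha_l|$. Then $\mu(\mathcal B)\le M$, and $\boldsymbol\alpha=\zeta\mu$ with $|\zeta|=1$ almost everywhere.

For $e\in\mathcal E_{m_j}$, write

$$\xi_j(e)\sigma_j=a_{j,e}+\sum_{t\to e}\boldsymbol\alpha([t]).$$

By (11), $\sum_e|a_{j,e}|\le2\epsilon$. Let $\mathcal T_m$ be the set of nodes ending with a label of class $m$; these nodes are pairwise incomparable. Applying (13) for each $e$ and summing, we obtain

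$$c<\|\xi_j\|_1\le(2k+2)\Big[4\epsilon+\delta M+\sum_{t\in\mathcal T_{m_j}}\Psi_{\sigma_j}\big(\boldsymbol\alpha([t])\big)\Big].\tag{15}$$

Let $Q_m$ be the contraction of $L_1(\mu;\mathbb R^L)$ which averages a function over each set $[t]$, $t\in\mathcal T_m$, of positive measure, and leaves it unchanged elsewhere. A coordinate $\omega(t_0)$ is constant on $[t]$ unless $t$ is a proper initial segment of $t_0$. So any function of finitely many coordinates is fixed by $Q_m$ for large $m$. Such functions are dense, and hence $Q_m\zeta\to\zeta$ in $L_1$. Since $|Q_m\zeta|\le1$, we have for each $\sigma$

$$\sum_{t\in\mathcal T_m}\Psi_\sigma\big(\boldsymbol\alpha([t])\big)\le\int\Psi_\sigma(Q_m\zeta)\,d\mu\longrightarrow\int\Psi_\sigma(\zeta)\,d\mu.$$

In (15), let $j\to\infty$ through the indices with $\sigma_j=\sigma$, and then average over $\sigma$. By (14),

$$c\le(2k+2)\big[5\epsilon+ML^{1-1/\theta}\big]\le(12k+12)\epsilon<c,$$

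a contradiction.

*Step 4. Conclusion.* Let $X$ be the $\ell_1$-sum of the spaces $X_k$. Put

$$W:=\{(2^{-k}w_k)_k:w_k\in W_k\},\qquad x^*:=(x_k^*)_k.$$

In a space without $c_0$, every series with bounded finite signed sums converges [1]. So a copy of the basis of $c_0$ in $X$ would tend to $0$ coordinatewise, contrary to $(\ast)$.

The $k$-th component of any element of $\Sigma(W)$ belongs to $\Sigma(W_k)$. By Step 2, $x^*$ is not a sum of $k$ elements of $\Sigma(W)$, for any $k$. The last assertion of the theorem follows from (10). □
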